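\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cI}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\newcommand{\dH}{d_{\mathrm H}}
\DeclareMathOperator{\Bern}{Bern}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Aff}{Aff}
\DeclareMathOperator{\Vote}{Vote}
\DeclareMathOperator{\Var}{Var}

\title{Minimax Community Detection in Inhomogeneous Multilayer Networks:\\
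General Block Structures and Exact Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the inhomogeneous multilayer stochastic block model, the communities of each layer are a random perturbation of a global partition. For two symmetric communities and a vanishing flipping probability, Chen, Liu and Ma found the minimax exponents for estimating the global and the layer-wise partitions. We find both exponents for any fixed number of communities, with unequal sizes and with layer-specific connectivity and flipping matrices. Their parity rule turns out to be the symmetric case of a rounding rule. We then go beyond exponents and, under explicit conditions, determine both minimax risks up to a factor $1+o(1)$: each equals the Bayes error of an experiment on a single node. For the layer-wise partitions this holds however slowly the flipping probability vanishes. For the global partition the flipping probability times the exponent must vanish, and an example shows that this condition cannot be dropped. One polynomial-time algorithm attains all of these risks. It needs no assumption on an initializer and no relation between the number of layers and the signal strength.
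\end{abstract}

\section{Introduction}

A population is often observed through several networks, one for each kind of interaction. The stochastic block model (SBM) \cite{holland} describes the communities of a single network. Across several networks, the communities tend to be similar without being identical. Chen, Liu and Ma \cite{clm} analyzed a hierarchical model for this situation, which goes back to \cite{paul20} and which they call the \emph{inhomogeneous multilayer SBM}.

We consider the model in its general form. There are $n$ nodes, $L$ layers and a global assignment $z^\star\in[K]^n$. Layer $\ell$ has a stochastic $K\times K$ flipping matrix $T_\ell$ and a symmetric $K\times K$ connectivity matrix $B_\ell$. First the layer-wise labels and then the edges are drawn independently:
\begin{equation}\label{eq:model}
z_i^{(\ell)}\sim T_\ell(z_i^\star,\cdot),\qquad
A^{(\ell)}_{ij}=A^{(\ell)}_{ji}\sim\Bern\big(B_\ell(z_i^{(\ell)},z_j^{(\ell)})\big),\quad i<j.
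\end{equation}
Each label flips with probability at most $\rho=o(1)$. From the adjacency matrices one wants to carry out two tasks:
\begin{enumerate}
\item \emph{Global estimation}, whose target is $z^\star$;
\item \emph{Individualized estimation}, whose targets are the $z^{(\ell)}$.
\end{enumerate}

The main theorems of \cite{clm} concern two communities of nearly equal size, flips of probability $\rho$, and edge probabilities $p_\ell$ within and $q_\ell$ between communities. Their global rate is $\exp\{-(1+o(1))\min_{S\subseteq[L]}\cI_S\}$, where
\begin{equation}\label{eq:clm}
\cI_S=\begin{cases}|S^c|J_\rho+\psi_S^\star(0),&|S^c|\text{ even},\\
(|S^c|+1)J_\rho+\psi^\star_S(-2J_\rho),&|S^c|\text{ odd},\end{cases}
\qquad
\psi^\star_S(x)=\max_{0\le t\le1}\Big\{xt+\frac n2\sum_{r\in S}I^{(r)}_t\Big\}.
\end{equation}
Here $J_\rho=-\log(2\sqrt{\rho(1-\rho)})$ and $I_t^{(r)}=d_t(p_r,q_r)+d_t(q_r,p_r)$, with
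\[
d_t(p,q)=-\log\big(p^{1-t}q^t+(1-p)^{1-t}(1-q)^t\big).
\]
They give a similar formula for individualized estimation.

Three questions remain after these theorems. The first is what happens outside the symmetric two-block case. For $K>2$, \cite{clm} proposes an algorithm without guarantees, and for two unequal communities it gives only an upper bound. The second is the size of the risk itself, since an exponent leaves an unbounded factor undetermined. The third is whether the side conditions are needed. The upper bounds of \cite{clm} assume a consistent initializer, and they assume that $\log L+Le^{-cJ_\rho}$ is negligible compared with the exponent. The latter fails, for example, if $L=n$, $\rho=1/\log n$ and the exponent is of order $\log n$. The lower bounds assume that $p_\ell/q_\ell$ stays away from one.

\subsection{Main Contributions}

We address all three questions. Let the community proportions be within $\delta=o(1)$ of a fixed vector $\pi$. In general, $p_\ell$ and $q_\ell$ denote the largest and smallest entries of $B_\ell$. Put $\Delta_\ell=p_\ell-q_\ell$, $J=\log(1/\rho)$, and
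\begin{equation}\label{eq:snr}
s_\ell=\frac{n\Delta_\ell^2}{p_\ell},\qquad
\lambda_\ell=s_\ell\wedge J,\qquad
\Lambda=\sum_{r\in[L]}\lambda_r,\qquad
\Lambda_\ell=s_\ell+(\Lambda\wedge J).
\end{equation}
Thus $s_\ell$ is the signal strength of layer $\ell$, and $\lambda_\ell$ is the part of it that survives the flips. The two minimax exponents will be of order $\Lambda$ and $\Lambda_\ell$. Remainders are measured by
\[
\eps=\delta+n^{-1/3}+n^{-1}\log L .
\]

The exponents are built from a flipping cost and a Chernoff divergence,
\[
J_r(a,u)=\log\frac{T_r(a,a)}{T_r(a,u)},\qquad
D_r(t;u,v)=n\sum_{k\in[K]}\pi_k\,d_t\big(B_r(u,k),B_r(v,k)\big).
\]
A \emph{history} of a node consists of a global label $a\in[K]$ and layer-wise labels $u\in[K]^L$. The cost of confusing two histories is
\begin{equation}\label{eq:Phi}
\Phi(a,u;b,v)=\max_{0\le t\le1}\sum_{r\in[L]}\big[(1-t)J_r(a,u_r)+tJ_r(b,v_r)+D_r(t;u_r,v_r)\big].
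\end{equation}
Let $\cE_\star$ be the minimum of $\Phi$ over pairs of histories with $a\ne b$, and $\cE_\ell$ its minimum over pairs with $u_\ell\neq v_\ell$. The statements below summarize Theorem \ref{thm:main}. They hold under the assumptions of Section \ref{sec:limits} whenever $\Lambda\to\infty$, which is necessary for consistent estimation.

\subsubsection{Global estimation error}
The minimax expected misclustering proportion $\cM_\star$ satisfies
\[
\cM_\star=e^{-(1+o(1))\cE_\star},\qquad\text{and}\qquad
\cM_\star=(1+o(1))R_\star\quad\text{if }(\rho+\eps)\Lambda\to0 .
\]
Here $R_\star$ is the explicit Bayes error \eqref{eq:Rstar}. In the model of \cite{clm}, $\cE_\star$ reduces to $\min_S\cI_S$ (Corollary \ref{cor:uniform}), so their rate holds without the three side conditions. Our upper bound is on the expected loss, whereas theirs holds in probability. Proposition \ref{prop:sharp} gives models in which $\cM_\star/R_\star\asymp e^{(1+o(1))\rho\Lambda}$, so the role of $\rho\Lambda$ is real.

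\subsubsection{Individualized estimation error}
For each layer $\ell$ that distinguishes all $K$ communities, the minimax risk $\cM_\ell$ satisfies
\[
\cM_\ell=e^{-(1+o(1))\cE_\ell},\qquad\text{and}\qquad
\cM_\ell=(1+o(1))R_\ell\quad\text{if }\eps\Lambda_\ell\to0,
\]
with $R_\ell$ the Bayes error \eqref{eq:Rell}. The last condition does not restrict how slowly $\rho$ vanishes. It holds, for example, if $\delta$ and $n^{-1}\log L$ are polynomially small and the risk is at least $n^{-O(1)}$.

\subsubsection{Algorithm}
Our initializer averages the layers with weights determined by the capped strengths $\lambda_\ell$, so that the flips of a strong layer cannot dominate the average. Each node is then labelled by a Bayes rule that treats the estimated labels of the other nodes as correct.

The main difficulty is to show that this plug-in step costs almost nothing. A Chernoff bound cannot do this, because it loses an unbounded factor even when all other labels are known. We show instead that mislabelling a fraction $\alpha$ of the other nodes perturbs the edge counts of a node by only $O(\alpha s_\ell)$ in R\'enyi divergence of order $1/\alpha$ (Lemma \ref{lem:renyi}). This lets us compare error probabilities without evaluating them, and it yields the lower bounds as well as the upper bounds.

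As in the main theorems of \cite{clm}, the model parameters are known and $\rho\to0$. We keep $K$ fixed. When $\rho\Lambda$ does not vanish, we determine the global exponent but not the constant. The algorithm runs in polynomial time but has not been optimized for speed.

\subsection{Related Work}
For a single network, minimax exponents were found in \cite{zz16} and attained efficiently in \cite{gmzz}, whose leave-one-out refinement and alignment we use. The role of the Chernoff divergence for general connectivity matrices was identified in \cite{as15}; see \cite{lwy} for a recent minimax result. Zhou and Li \cite{zl19} determined the single-network risk up to a constant factor by comparison with a one-node Bayes error; see also \cite{zhou26}. For multilayer networks without flips, the exponent is due to \cite{paul16,xjl}.

For the model with flips, \cite{clm} is the closest work, and we follow its reduction to one node and its two-stage design. Later papers on this model \cite{yls,ghl,li26} study mutual information and weak recovery, in the complementary regime of bounded signal strength. We are not aware of earlier minimax results for it with $K>2$, or with exact constants for any $K$.

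Several tools are borrowed. Gu\'edon and Vershynin \cite{gv} brought Grothendieck's inequality to sparse community detection, and we combine it with a max-norm constraint \cite{ss05}. Transferring probabilities through a R\'enyi divergence is standard \cite{veh}. We also use the negative association of sampling without replacement \cite{jp83} and the tilting argument of \cite{sgb}.

\subsection{Paper Organization}
Section \ref{sec:limits} analyzes the one-node experiment and gives the lower bounds. Section \ref{sec:alg} describes the algorithm. Section \ref{sec:perf} bounds its risk and states the main theorem. The longer proofs are in the appendices.

\subsection{Notation}
We write $\dH$ for Hamming distance and $N_r=\dH(z^{(r)},z^\star)$ for the number of flips in layer $r$. Permutations of $[K]$ act on assignments entrywise. The integer $K\ge2$, the positive probability vector $\pi$ and a constant $\kappa\ge2$ are fixed, and everything else may depend on $n$. Positive constants $c,C$ depend only on $(K,\pi,\kappa)$ and may change from line to line. Inequalities are asserted for all large $n$. We write $a_n\sim b_n$ if $a_n/b_n\to1$.

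\section{Fundamental Limits for General Block Structures}\label{sec:limits}

\paragraph{Parameter space and loss.}
Let $n_a(z)$ be the number of entries of $z$ equal to $a$, and set
\[
\cP_n=\{z\in[K]^n:|n_a(z)-\pi_an|\le\delta n\ \ \forall a\},\qquad
\cL(\hat z,z)=\min_\sigma \frac{\dH(\sigma\hat z,z)}n ,
\]
where $\sigma$ ranges over permutations of $[K]$. The minimax risks, over possibly randomized estimators, are
\[
\cM_\star=\inf_{\hat z}\sup_{z^\star\in\cP_n}\E\cL(\hat z,z^\star),\qquad
\cM_\ell=\inf_{\hat z}\sup_{z^\star\in\cP_n}\E\cL(\hat z,z^{(\ell)}).
\]

Put $G_r(a,b)=(B_r(a,b)-q_r)/\Delta_r\in[0,1]$. Layer $r$ \emph{separates} $a$ and $b$ if $\|G_r(a,\cdot)-G_r(b,\cdot)\|_\infty\ge1/\kappa$. It is \emph{resolving} if it separates all pairs. A \emph{symmetry} is a permutation that leaves $\pi$, every $B_r$ and every $T_r$ invariant. The following assumptions are in force throughout.

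\begin{assump}[Regularity]\label{as:reg}
We have $\rho\to0$, $\delta\to0$, $n\delta\to\infty$ and $\log L=o(n)$. For all $r,a,u$,
\[
q_r<p_r\le(\kappa q_r)\wedge(1-1/\kappa),\qquad T_r(a,a)\ge1-\rho,\qquad T_r(a,u)\ge\rho^\kappa .
\]
\end{assump}

\begin{assump}[Separation]\label{as:sep}
For all $a\ne b$, the sum of $\lambda_r$ over the layers that separate $a$ and $b$ is at least $\Lambda/\kappa$. If $s_r>J$, then any two communities are either separated by layer $r$ or have identical rows in $B_r$.
\end{assump}

\begin{assump}[Identifiable labels]\label{as:id}
Every permutation $\sigma$ that preserves $\pi$ is either a symmetry or satisfies $\sum_r\lambda_r\sum_{a,b}(G_r(\sigma a,\sigma b)-G_r(a,b))^2\ge\Lambda/\kappa$.
\end{assump}

We speak of \emph{uniform flips} if $T_r(a,u)=\rho/(K-1)$ for $u\neq a$, and of a \emph{planted partition} if each $B_r$ has one diagonal and one off-diagonal value. Together they form the $K$-block model proposed in \cite[Section 6]{clm}. In that model Assumptions \ref{as:sep} and \ref{as:id} hold automatically, for every $K$ and $\pi$. Assumption \ref{as:sep} also holds whenever $K=2$, and Assumption \ref{as:id} whenever the $\pi_a$ are distinct. Layers may be disassortative and may merge communities. The condition $n\delta\to\infty$ prevents a label from being deduced from the community sizes; the lower bound argument of \cite{clm} also uses such slack.

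In all statements on individualized estimation, $\ell$ is a resolving layer and $\rho>0$. If $\rho=0$, the two tasks coincide. In that case $J=\infty$, and only histories without flips are admitted in $\cE_\star$.

\paragraph{The one-node experiment.}
An \emph{array} $y=(y^{(1)},\dots,y^{(L)})$ gives labels to $n-1$ nodes in every layer. Let $m_{rk}(y)$ be the size of class $k$ in $y^{(r)}$. Call $y$ \emph{regular} if $m_{rk}(y)\ge\pi_kn/2$ for all $r,k$. In the \emph{experiment at $y$}, one further node receives a global label $a\sim\pi$, independent layer-wise labels $u_r\sim T_r(a,\cdot)$, and independent edges $\xi^{(r)}_j\sim\Bern(B_r(u_r,y_j^{(r)}))$. Only the edges are observed. The count vectors
\[
X_r=\Big(\sum_{j:\,y^{(r)}_j=k}\xi_j^{(r)}\Big)_{k\in[K]}
\]
are sufficient. Their laws given $u_r=u$ and given $a$ are, respectively,
\[
P_{r,u}=\bigotimes_k\Bin\big(m_{rk}(y),B_r(u,k)\big),\qquad \bar P_{r,a}=\sum_uT_r(a,u)P_{r,u}.
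\]
The Bayes errors for estimating $a$ and $u_\ell$ are
\begin{align}
R_\star(y)&=1-\sum_x\max_a\ \pi_a\prod_r\bar P_{r,a}(x_r),\label{eq:Rstar}\\
R_\ell(y)&=1-\sum_x\max_u\ P_{\ell,u}(x_\ell)\sum_a\pi_aT_\ell(a,u)\prod_{r\ne\ell}\bar P_{r,a}(x_r).\label{eq:Rell}
\end{align}
Fix \emph{reference sizes}, that is, integers $m_{rk}$ with $\sum_km_{rk}=n-1$ and $|m_{rk}-n(\pi T_r)_k|\le2$. We write $R_\star$ and $R_\ell$ for the Bayes errors at these sizes.

\subsection{Exponents of the One-Node Errors}

\begin{lemma}[Order of the exponents]\label{lem:order}
For every regular $y$,
\[
ce^{-C\Lambda}\le R_\star(y)\le Ce^{-c\Lambda},\qquad ce^{-C\Lambda_\ell}\le R_\ell(y)\le Ce^{-c\Lambda_\ell}.
\]
\end{lemma}
\begin{proof}See Appendix \ref{prf:order}.\end{proof}

\begin{theorem}[Sharp exponents]\label{thm:exp}
If $\Lambda\to\infty$, then $-\log R_\star\sim\cE_\star$ and $-\log R_\ell\sim\cE_\ell$.
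\end{theorem}
\begin{proof}See Appendix \ref{prf:exp}.\end{proof}

Thus one pair of histories determines each exponent, although the number of pairs is exponential in $L$. For uniform flips the minimization simplifies.

\begin{corollary}[Uniform flips]\label{cor:uniform}
Suppose the flips are uniform. For $S\subseteq[L]$ let $D_S(t;a,b)=\sum_{r\in S}D_r(t;a,b)$ and
\begin{equation}\label{eq:F}
F_{ab}(S)=\min_{x\in\{-|S^c|,\,-|S^c|+2,\,\dots,\,|S^c|\}}\ \max_{0\le t\le1}\Big\{\frac J2\big(|S^c|+(1-2t)x\big)+D_S(t;a,b)\Big\}.
\end{equation}
Then
\[
\cE_\star\sim\min_{a\ne b}\min_SF_{ab}(S),\qquad
\cE_\ell\sim\min_{a\ne b}\Big[\min_{S\ni\ell}F_{ab}(S)\wedge\max_{0\le t\le1}\{(1-t)J+D_\ell(t;a,b)\}\Big].
\]
For a planted partition with equal proportions, $F_{ab}(S)\sim\cI_S$, where $n/2$ is replaced by $n/K$ in \eqref{eq:clm}.
\end{corollary}
\begin{proof}
Every flip costs $(1+o(1))J$. All terms of \eqref{eq:Phi} are nonnegative, so we may take the cost to be $J$. Fix $a\neq b$ and let $S=\{r:(u_r,v_r)=(a,b)\}$. If $u_r\ne a$, the $r$th summand is at least $(1-t)J$, which is its value at $(b,b)$. If $v_r\ne b$, it is at least $tJ$, its value at $(a,a)$. So only these two choices are needed outside $S$. Letting $x$ be the difference between their numbers gives the formula for $\cE_\star$.

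For $\cE_\ell$, pairs with $(u_\ell,v_\ell)=(a,b)$ give the first term in the same way. Every other pair has a flip in layer $\ell$. Since $D_\ell(t;u,v)=D_\ell(1-t;v,u)$, it costs at least the second term. Two histories with the same global label and a single flip between them attain that term.

For a planted partition with equal proportions, $D_r(t;a,b)=(n/K)I_t^{(r)}$ is symmetric about $t=1/2$. The maximum in \eqref{eq:F} is then convex and even in $x$, so $x=0$ or $x=1$ is optimal. Since $J\sim2J_\rho$, this gives \eqref{eq:clm}.
\end{proof}

For $K=2$ the corollary returns both exponents of \cite{clm}.

\begin{remark}[Parity and rounding]
As a function of real $x$, the maximum in \eqref{eq:F} is convex and is minimized at $x_0=\partial_tD_S(1/2;a,b)/J$. The best admissible $x$ is therefore one of the admissible neighbours of $x_0$. In the symmetric case $x_0=0$, and only the parity of $|S^c|$ matters. With unequal sizes or general connectivity matrices, $x_0$ need not be zero.
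\end{remark}

\subsection{Stability under Mislabelled Nodes}\label{sec:stab}

Suppose now that the edges are generated by the experiment at $y'$, while the counts are formed using $y$. Primes denote the resulting laws, and $d_r=\dH(y^{(r)},y'^{(r)})$. For $\alpha\in(0,1)$ put
\[
\chi_\alpha(P',P)=\sum_xP'(x)^{1/\alpha}P(x)^{1-1/\alpha}.
\]
This quantity is jointly convex and multiplicative over products. By H\"older's inequality, every $f\ge0$ satisfies
\begin{equation}\label{eq:holder}
\E_{P'}f\le(\sup f)^\alpha\,(\E_Pf)^{1-\alpha}\,\chi_\alpha(P',P)^\alpha .
\end{equation}

\begin{lemma}[High-order divergence of the counts]\label{lem:renyi}
If $y$ is regular and $d_r\le\alpha n$, then $\chi_\alpha(P'_{r,u},P_{r,u})\le e^{Cs_r}$ for all $u$, with $C$ independent of $\alpha$.
\end{lemma}
\begin{proof}See Appendix \ref{prf:renyi}.\end{proof}

When $s_r\gg J$, this bound is too large compared with $\lambda_r$. Such a layer reveals its label almost without error, so we summarize it by a hard decision. Fix a large constant $C_0$ and call layer $r$ \emph{strong} if $s_r\ge C_0J$. For a strong layer, let $Y_r$ be the row vector of $B_r$ nearest in sup norm to $(X_{rk}/m_{rk}(y))_k$. For the other layers, let $Y_r=X_r$. We define two rules, with all probabilities computed in the experiment at $y$ and ties broken in a fixed order.
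\begin{itemize}
\item $\phi_\star^y$ is the Bayes rule for $a$ based on $(Y_r)_{r\in[L]}$.
\item $\phi_\ell^y$ maximizes $w_uP_{\ell,u}(X_\ell)$ over $u$. If $\Lambda\le C_0J$, then $w$ is the conditional law of $u_\ell$ given $(Y_r)_{r\ne\ell}$. Otherwise $w=T_\ell(\hat a,\cdot)$, where $\hat a$ is the Bayes rule for $a$ based on $(Y_r)_{r\ne\ell}$.
\end{itemize}
Each $X_r$ takes at most $n^K$ values, so both rules can be evaluated in polynomial time.

\begin{proposition}[Stability of the one-node rules]\label{prop:stab}
Let $y$ be regular, and let $\alpha,\beta$ be positive sequences tending to zero with $\alpha\ge\rho$. In each part below there are numbers $f_1,\dots,f_K$, depending on $y$ only through its class sizes and not depending on $y'$, with the stated properties.
\begin{enumerate}
\item[(a)] For all $y'$ and $a$, $\P'(\phi^y_\star\ne a\mid a)\le f_a\prod_{r:\,d_r>\alpha n}\kappa^{d_r}$. Moreover
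\[
\sum_a\pi_af_a\le(1+o(1))R_\star(y)e^{C\alpha\Lambda}.
\]
\item[(b)] If $d_\ell\le\beta n$ and $d_r\le\alpha n$ for all $r\ne\ell$, then $\P'(\phi^y_\ell\ne u_\ell\mid a)\le f_a$. Moreover
\[
\sum_a\pi_af_a\le(1+o(1))R_\ell(y)e^{C\alpha(\Lambda\wedge J)+C\beta\Lambda_\ell}.
\]
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix \ref{prf:stab}.\end{proof}

In part (b), $\alpha$ multiplies $\Lambda\wedge J$ and not $\Lambda$. Since $\rho J\to0$, this is why individualized estimation needs no condition on the rate of $\rho$.

\subsection{Minimax Lower Bounds}

\begin{theorem}[Minimax lower bounds]\label{thm:lower}
Whether or not $\Lambda$ diverges,
\[
\cM_\star\ge(1-o(1))R_\star e^{-C(\rho+\eps)\Lambda},\qquad
\cM_\ell\ge(1-o(1))R_\ell e^{-C\eps\Lambda_\ell}.
\]
\end{theorem}
\begin{proof}See Appendix \ref{prf:lower}.\end{proof}

The permutation in the loss is usually handled by fixing most of the labels, which loses at least a constant factor. We avoid this loss by aligning the estimator on a small random set of nodes.

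\section{A Two-Stage Algorithm}\label{sec:alg}

\subsection{Stage I: Initialization via Capped Aggregation}

For each pair $\iota\in[K]^2$ define $W^\iota_{ii}=0$ and
\[
W^\iota_{ij}=\frac1\Lambda\sum_r\lambda_rG_r(\iota)\frac{A^{(r)}_{ij}-q_r}{\Delta_r}\quad(i\ne j),\qquad
\Theta^\iota(a,b)=\frac1\Lambda\sum_r\lambda_rG_r(\iota)G_r(a,b)\in[0,1].
\]
For an assignment $x$, let $\Theta^\iota[x]$ be the matrix with entries $\Theta^\iota(x_i,x_j)$. Without flips, $W^\iota$ has mean $\Theta^\iota[z^\star]$ off the diagonal. Stage I runs on a node set $V$, which is $[n]$ or $[n]\setminus\{i\}$, and uses only the edges within $V$.
\begin{enumerate}
\item Let $\mathcal C$ be the set of matrices $(\langle \mathsf u_i,\mathsf v_j\rangle)_{i,j\in V}$ with $\|\mathsf u_i\|\le1$ and $\|\mathsf v_j\|\le\sqrt K$. For each $\iota$, find $\hat Z^\iota\in\mathcal C$ that minimizes $\|W^\iota-Z\|_F^2$ over $\mathcal C$ up to an additive error of one. This is a semidefinite program.
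\item Represent each node by the concatenation of its rows in the matrices $\hat Z^\iota$. Each ordered $K$-tuple of nodes, used as centres, defines a nearest-centre assignment $x$. Return the one that minimizes
\[
\Psi(x)=n^{-2}\sum_\iota\|\hat Z^\iota-\Theta^\iota[x]\|_F^2+\sum_a|n_a(x)/n-\pi_a|.
\]
\end{enumerate}
We improve the output by the voting map
\[
\Vote(x)_i=\mathop{\arg\min}_{a\in[K]}\ \max_{\iota,k}\Big|\frac1n\sum_{j\in V:\,x_j=k}W^\iota_{ij}-\pi_k\Theta^\iota(a,k)\Big|,\qquad i\in V .
\]
We write $\Vote_\ell$ for the same map built from layer $\ell$ alone, that is, with weight one on layer $\ell$ in place of the weights $\lambda_r/\Lambda$.

\subsection{Stage II: Node-Wise Refinement via Bayes Rules}

To \emph{resize} an assignment of $n-1$ nodes for layer $r$ is to change as few entries as possible so that its class sizes become $(m_{rk})_k$. Let $x^0$ be the output of Stage I on $[n]$. For each node $i$, do the following.
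\begin{enumerate}
\item Run Stage I on $V=[n]\setminus\{i\}$. Apply an independent, uniformly random symmetry to its output, and call the result $x$.
\item For each $r$, let $y^{(r)}$ be $\Vote(x)$ resized for layer $r$. Apply $\phi^y_\star$ to the edges of node $i$ to obtain $\hat a_i$.
\item For each resolving layer $\ell$, apply $\phi^y_\ell$ to the edges of node $i$ to obtain $\hat u_{i\ell}$. If $\ell$ is strong, then for this evaluation only, replace $y^{(\ell)}$ by $\Vote_\ell(x)$ resized for layer $\ell$.
\item Let $\tau$ be a permutation that minimizes $\dH(\tau x,x^0)$ on $V$. Output $\hat z_i^\star=\tau(\hat a_i)$ and $\hat z_i^{(\ell)}=\tau(\hat u_{i\ell})$.
\end{enumerate}
For fixed $K$, the running time is polynomial in $n$ and $L$.

\section{Performance of the Two-Stage Algorithm}\label{sec:perf}

\subsection{Performance of the Initialization}

Bounds on the expected loss require the initialization to fail with probability much smaller than the risk. Exact constants also require its error to be $o(1/\Lambda)$. The next theorem provides both. Put
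\[
\gamma=\delta+(\Lambda\wedge J\wedge n)^{-1/3}.
\]

\begin{theorem}[Performance of Stage I and voting]\label{thm:init}
Suppose $\Lambda\to\infty$. There is a constant $C_1$ such that the following hold for all $z^\star\in\cP_n$, with distances taken over $V$.
\begin{enumerate}
\item[(a)] With probability at least $1-e^{-c\gamma^2\Lambda n}$, the output $x$ of Stage I satisfies $\dH(x,\sigma z^\star)\le C_1\gamma n$ for some symmetry $\sigma$.
\item[(b)] Let $h$ be an integer with $\sqrt\gamma\,n/\Lambda\le h\le n$. With probability at least $1-e^{-c\Lambda h}$, simultaneously for all symmetries $\sigma$ and all $x$ with $\dH(x,\sigma z^\star)\le(C_1+1)\gamma n$,
\[
\dH(\Vote(x),\sigma z^\star)\le2K^3h .
\]
\item[(c)] Let $\ell$ be strong and resolving. Conditionally on any $z^{(\ell)}$ with $N_\ell\le\gamma n$, part (b) holds with $(\Vote_\ell,z^{(\ell)},s_\ell)$ in place of $(\Vote,z^\star,\Lambda)$ and with the same $\gamma$.
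\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{prf:init}.\end{proof}

\subsection{Performance of the Refinement}

\begin{theorem}[Risk of the two-stage algorithm]\label{thm:upper}
Suppose $\Lambda\to\infty$. Uniformly over $z^\star\in\cP_n$,
\[
\E\cL(\hat z^\star,z^\star)\le(1+o(1))R_\star e^{C(\rho+\eps)\Lambda},\qquad
\E\cL(\hat z^{(\ell)},z^{(\ell)})\le R_\ell e^{o(\Lambda_\ell)}.
\]
If $\eps\Lambda_\ell\to0$, the second bound improves to $(1+o(1))R_\ell$.
\end{theorem}
\begin{proof}See Appendix \ref{prf:upper}.\end{proof}

\subsection{Minimax Optimality}

\begin{theorem}[Minimax exponents and exact constants]\label{thm:main}
Let Assumptions \ref{as:reg}--\ref{as:id} hold, and let $\ell$ be a resolving layer in the statements about $\cM_\ell$. If $\Lambda=O(1)$, then $\cM_\star$ and $\cM_\ell$ are bounded away from zero. If $\Lambda\to\infty$, then:
\begin{enumerate}
\item[(i)] $\cM_\star=\exp\{-(1+o(1))\cE_\star\}$ and $\cM_\ell=\exp\{-(1+o(1))\cE_\ell\}$;
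\item[(ii)] $|\log(\cM_\star/R_\star)|\le C(\rho+\eps)\Lambda+o(1)$, so $\cM_\star\sim R_\star$ if $(\rho+\eps)\Lambda\to0$;
\item[(iii)] $\cM_\ell\sim R_\ell$ if $\eps\Lambda_\ell\to0$.
\end{enumerate}
Statements (i)--(iii) also hold for the maximal risks of the algorithm of Section \ref{sec:alg}.
\end{theorem}
\begin{proof}
If $\Lambda=O(1)$, then $s_\ell=\lambda_\ell$ because $J\to\infty$, so $\Lambda_\ell\le2\Lambda$. Theorem \ref{thm:lower} and Lemma \ref{lem:order} then give the first claim. Statements (ii) and (iii) combine Theorems \ref{thm:lower} and \ref{thm:upper}. Since $\rho+\eps\to0$, the same theorems and Lemma \ref{lem:order} give $\log\cM_\star\sim\log R_\star$ and $\log\cM_\ell\sim\log R_\ell$. Theorem \ref{thm:exp} now yields (i).
\end{proof}

\begin{remark}[A gain that the exponent misses]
Take a planted partition with equal proportions, uniform flips, a fixed number of layers, all of them strong, and $\eps J\to0$. Then $\Lambda=LJ$ and (ii) applies. By \eqref{eq:hard} below, $R_\star$ is asymptotic to the error of a plurality vote among $u_1,\dots,u_L$. Let $m\ge3$ and $\vartheta=\rho/(K-1)$. Counting the ties and losses caused by exactly $m$ flips gives
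\[
\cM_\star\sim\frac{K-1}2\binom{2m}m\vartheta^m\times
\begin{cases}1+m(K-2)/2,&L=2m-1,\\ 1,&L=2m.\end{cases}
\]
The $(2m)$th layer leaves the exponent unchanged. It reduces the risk by a constant factor exactly when $K\ge3$.
\end{remark}

Finally, the term $\rho\Lambda$ in (ii) has the right order, already in the model of \cite{clm}. It reflects flips of the other nodes that cannot be detected.

\begin{proposition}[The one-node error is not always attainable]\label{prop:sharp}
Consider a planted partition with $K=2$, $\pi=(1/2,1/2)$, uniform flips, $n$ odd, $\delta=n^{-1/2}$, $L=n^{10}$ and $m_{rk}=(n-1)/2$. Let the between- and within-community probabilities be $q=2\mu/(nL)$ and $4q$ in all layers, where $\mu\to\infty$ and $\mu\le\log n$. Then, for every $\rho\to0$,
\[
\cM_\star/R_\star\asymp\exp\{(1+o(1))\rho\Lambda\}.
\]
\end{proposition}
\begin{proof}See Appendix \ref{prf:sharp}.\end{proof}

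\appendix

\section{Properties of the One-Node Experiment}

We use the following fact repeatedly. Suppose the law of the data is a sum of nonnegative components, each attached to one value of the target. Then
\begin{equation}\label{eq:pairs}
\max_{f,g}\sum_xf(x)\wedge g(x)\ \le\ \text{Bayes error}\ \le\ \sum_{f,g}\sum_xf(x)\wedge g(x),
\end{equation}
where $(f,g)$ ranges over pairs of components with different target values. For the lower bound, at each $x$ any rule is wrong for $f$ or for $g$. For the upper bound, use the rule that selects the largest component.

\subsection{Proof of Lemma \ref{lem:order}}\label{prf:order}

The affinity $\Aff(P,Q)=\sum\sqrt{PQ}$ is multiplicative and jointly concave, and it does not decrease under a Markov kernel. It satisfies $\frac12\Aff^2\le\sum P\wedge Q\le\Aff$. By Assumption \ref{as:reg}, $d_{1/2}(p,p')\asymp(p-p')^2/p_r$ for $p,p'\in[q_r,p_r]$. Hence
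\begin{equation}\label{eq:aff1}
\Aff(P_{r,u},P_{r,v})\ge e^{-Cs_r},\qquad \Aff(P_{r,u},P_{r,v})\le e^{-cs_r}\ \text{ if $r$ separates $u,v$}.
\end{equation}
We claim that
\begin{equation}\label{eq:aff2}
\Aff(\bar P_{r,a},\bar P_{r,b})\ge e^{-C\lambda_r},\qquad \Aff(\bar P_{r,a},\bar P_{r,b})\le e^{-c\lambda_r}\ \text{ if $r$ separates $a,b$}.
\end{equation}
This affinity is at least $e^{-Cs_r}$ by concavity. It is also at least $\Aff(T_r(a,\cdot),T_r(b,\cdot))\ge\rho^\kappa$. That proves the lower bound.

If $r$ separates $a,b$, the affinity is at most $e^{-cs_r}+2\sqrt\rho$. This suffices when $s_r$ exceeds a large constant $s_0$. For $s_r\le s_0$, use the Hellinger distance $\sqrt{1-\Aff}$. The distance between $P_{r,a}$ and $P_{r,b}$ is at least $c\sqrt{s_r}$. By concavity of $\Aff$, each of them is within $C\sqrt{\rho s_r}$ of the corresponding mixture. The triangle inequality completes the proof of \eqref{eq:aff2}.

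The bounds on $R_\star(y)$ follow from \eqref{eq:pairs}, \eqref{eq:aff2} and Assumption \ref{as:sep}. Next, $R_\ell(y)\le R_\star(y)+\rho$, and $R_\ell(y)\le Ce^{-cs_\ell}$ by \eqref{eq:aff1}. Together these give the upper bound on $R_\ell(y)$.

For the lower bound, let
\[
\mathsf b=\min_\psi\sum_uP_{\ell,u}(\psi(X_\ell)\ne u)\ge\tfrac12e^{-Cs_\ell}.
\]
Let $R_\ell^\circ(y)$ be the Bayes error for $u_\ell$ when $a$ is revealed. Then
\begin{equation}\label{eq:known}
R_\ell(y)\ge R^\circ_\ell(y)\ge\rho^\kappa\mathsf b ,
\end{equation}
which settles the case $\Lambda\ge J$. If $\Lambda<J$, apply \eqref{eq:pairs} to two components of the form $\pi_aT_\ell(a,a)P_{\ell,a}\otimes\bigotimes_{r\ne\ell}\bar P_{r,a}$. By \eqref{eq:aff1} and \eqref{eq:aff2}, $R_\ell(y)\ge ce^{-C(s_\ell+\Lambda)}$. \qed

\subsection{Proof of Lemma \ref{lem:renyi}}\label{prf:renyi}

Both laws are products over the $K$ classes of $y^{(r)}$, so it suffices to treat one class $k$. Let its size be $m\ge cn$, and put $p=B_r(u,k)$ and $v=p(1-p)\asymp p_r$. The count has law $P=\Bin(m,p)$ in the experiment at $y$. Under $P'$ it is a sum of independent $\Bern(p+\eta_j)$ variables, where $|\eta_j|\le\Delta_r$ and at most $\alpha n$ of the $\eta_j$ are nonzero.

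Let $\xi_1,\dots,\xi_m$ be i.i.d.\ $\Bern(p)$, and let $\E_x$ denote expectation given $\sum_j\xi_j=x$. Then
\[
\frac{P'(x)}{P(x)}=\E_x\prod_jg_j(\xi_j),\qquad g_j(\xi)=1+\frac{\eta_j(\xi-p)}v>0 .
\]
Under $\E_x$, the vector $\xi$ is a uniformly random permutation of a fixed vector, so it is negatively associated \cite{jp83}. In particular $\E_x\prod_jf_j(\xi_j)\le\prod_j\E_xf_j(\xi_j)$ whenever the $f_j$ are nonnegative and either all nondecreasing or all nonincreasing. Split the product according to the sign of $\eta_j$, apply the Cauchy--Schwarz inequality, and use this property on each part:
\[
\frac{P'(x)}{P(x)}\le\prod_j\big(\E_xg_j(\xi_j)^2\big)^{1/2}.
\]
Since $(\xi-p)^2=v+(1-2p)(\xi-p)$ on $\{0,1\}$ and $\E_x\xi_j=x/m$,
\[
\E_xg_j(\xi_j)^2=1+\frac{\eta_j^2}v+\Big(\frac{2\eta_j}v+\frac{(1-2p)\eta_j^2}{v^2}\Big)\frac{x-mp}m .
\]
Using $1+t\le e^t$ and $\Delta_r\le p_r$, we obtain
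\[
\frac{P'(x)}{P(x)}\le\exp\{C\alpha s_r+\alpha\theta(x-mp)\}
\]
for a number $\theta$ that does not depend on $x$ and satisfies $|\theta|\le C\Delta_r/p_r\le C$. Therefore
\[
\chi_\alpha(P',P)\le e^{Cs_r}\,\E_Pe^{\theta(X-mp)}\le\exp\{Cs_r+mp(e^\theta-1-\theta)\}\le e^{C's_r}.
\]
\qed

\subsection{Proof of Proposition \ref{prop:stab}}\label{prf:stab}

\paragraph{The summaries.}
Let $Q_{r,a}$ and $Q'_{r,a}$ be the laws of $Y_r$ given $a$ when the edges are generated at $y$ and at $y'$. Suppose first that $r$ is strong and $d_r\le\alpha n$. Given $u_r$, under either law, $X_{rk}/m_{rk}(y)$ has mean within $C\alpha\Delta_r$ of $B_r(u_r,k)$. Distinct rows of $B_r$ are at least $\Delta_r/\kappa$ apart. By Bernstein's inequality, $Y_r$ differs from $\bar Y_r=B_r(u_r,\cdot)$ with probability at most $2Ke^{-cs_r}$. For large $C_0$ this is at most $\rho^{\kappa+1}$. The law $\bar Q_{r,a}$ of $\bar Y_r$ gives mass at least $\rho^\kappa$ to each row, so
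\begin{equation}\label{eq:hard}
Q_{r,a}/\bar Q_{r,a}\in[1-\rho,1+\rho],\qquad Q'_{r,a}/\bar Q_{r,a}\in[1-\rho,1+\rho].
\end{equation}

Replacing $X_r$ by $\bar Y_r$ cannot increase a Bayes error, because $X_r$ can be simulated from $\bar Y_r$. By \eqref{eq:hard}, replacing $\bar Y_r$ by $Y_r$ increases it by a factor of at most $1+\rho$, if the target is $a$, or $u_\ell$ with $\ell\ne r$. There are at most $\Lambda$ strong layers. Hence
\begin{equation}\label{eq:summ}
\text{passing from the $X_r$ to the $Y_r$ multiplies these Bayes errors by at most }e^{\rho\Lambda}.
\end{equation}

We also have
\begin{equation}\label{eq:chi}
\chi_\alpha(Q'_{r,a},Q_{r,a})^\alpha\le\begin{cases}e^{C\alpha\lambda_r},&d_r\le\alpha n,\\ \kappa^{d_r},&\text{always}.\end{cases}
\end{equation}
For strong layers, the first bound follows from \eqref{eq:hard} and $\alpha\ge\rho$. For the others, it follows from Lemma \ref{lem:renyi}, joint convexity and $s_r\le C_0\lambda_r$. The second bound holds because changing one label changes the probability of any edge pattern by a factor of at most $\kappa$.

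\paragraph{Part (a).}
By \eqref{eq:holder} and \eqref{eq:chi}, we may take $f_a=\P(\phi_\star^y\ne a\mid a)^{1-\alpha}e^{C\alpha\Lambda}$. Jensen's inequality and \eqref{eq:summ} give $\sum_a\pi_af_a\le(e^{\rho\Lambda}R_\star(y))^{1-\alpha}e^{C\alpha\Lambda}$. By Lemma \ref{lem:order}, $R_\star(y)^{-\alpha}\le(1+o(1))e^{C\alpha\Lambda}$, and the claim follows.

\paragraph{Part (b).}
For $w\in[\rho^\kappa,1]^K$, let $\psi_w$ be the rule that maximizes $w_uP_{\ell,u}(X_\ell)$, and put
\[
g_a(w)=\sum_uT_\ell(a,u)P_{\ell,u}(\psi_w\ne u).
\]
The rule $\psi_w$ minimizes the $w$-weighted error, so $\rho^\kappa g_a(w)\le\sum_uw_uP_{\ell,u}(\psi_w\ne u)\le\mathsf b$. With \eqref{eq:known}, this gives
\begin{equation}\label{eq:sup}
g_a(w)\le1\wedge\big(\rho^{-2\kappa}R_\ell(y)\big)\le CR_\ell(y)e^{C(\Lambda\wedge J)}.
\end{equation}
When $\Lambda<J$, the last step uses $\Lambda_\ell\le2\Lambda$ and Lemma \ref{lem:order}.

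Now let $w$ be the random weight in $\phi_\ell^y$. We claim that $\E'[g_a(w)\mid a]\le\bar g_a$, for numbers $\bar g_a$ that do not depend on $y'$ and satisfy
\begin{equation}\label{eq:gbar}
\sum_a\pi_a\bar g_a\le(1+o(1))R_\ell(y)e^{C\alpha(\Lambda\wedge J)}.
\end{equation}

\emph{Case 1: $\Lambda\le C_0J$.} Here $\phi^y_\ell$ is the Bayes rule based on $X_\ell$ and $(Y_r)_{r\ne\ell}$. So $\sum_a\pi_a\E[g_a(w)\mid a]\le e^{\rho\Lambda}R_\ell(y)$ by \eqref{eq:summ}. By \eqref{eq:holder} and \eqref{eq:chi}, we may take $\bar g_a=(\sup g_a)^\alpha\,\E[g_a(w)\mid a]^{1-\alpha}e^{C\alpha\Lambda}$. Jensen's inequality and \eqref{eq:sup} give \eqref{eq:gbar}.

\emph{Case 2: $\Lambda>C_0J$.} If $C_0\ge2\kappa$, each pair of communities is separated by layers $r\ne\ell$ whose $\lambda_r$ sum to at least $\Lambda/\kappa-J\ge\Lambda/(2\kappa)$. By \eqref{eq:pairs}, \eqref{eq:aff2} and \eqref{eq:summ}, $\P(\hat a\ne a\mid a)\le e^{-c\Lambda}$, where $c$ does not depend on $C_0$. By \eqref{eq:holder} and \eqref{eq:chi}, $\P'(\hat a\ne a\mid a)\le e^{-c\Lambda/2}$, which is at most $\rho^{2\kappa+1}$ for large $C_0$. By \eqref{eq:sup}, we may take $\bar g_a=g_a(T_\ell(a,\cdot))+\rho R_\ell(y)$. Then $\sum_a\pi_a\bar g_a=R^\circ_\ell(y)+\rho R_\ell(y)$, and \eqref{eq:gbar} follows.

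Given $a$, the weight $w$ is independent of $(u_\ell,X_\ell)$. Apply \eqref{eq:holder} and Lemma \ref{lem:renyi} to layer $\ell$, with $\beta$ in place of $\alpha$, and then apply Jensen's inequality:
\[
\P'(\phi_\ell^y\ne u_\ell\mid a)\le e^{C\beta s_\ell}\,\E'[g_a(w)^{1-\beta}\mid a]\le e^{C\beta s_\ell}\bar g_a^{1-\beta}=:f_a .
\]
Jensen's inequality, \eqref{eq:gbar} and $R_\ell(y)^{-\beta}\le(1+o(1))e^{C\beta\Lambda_\ell}$ complete the proof. \qed

\subsection{Proof of Theorem \ref{thm:exp}}\label{prf:exp}

We begin with $R_\star$. Let $H=\{r:s_r>\sqrt J\}$ and call the layers outside $H$ \emph{light}. Each layer of $H$ has $\lambda_r\ge\sqrt J$, so $|H|=o(\Lambda)$.

\paragraph{Step 1: flips in light layers do not affect the Bayes error.}
Fix $\alpha\in(0,1)$. The likelihood ratio of a single edge is bounded, so a second-order expansion gives $\chi_\alpha(P_{r,u},P_{r,v})\le e^{C_\alpha s_r}$. By joint convexity, uniformly over light layers,
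\[
\chi_\alpha(\bar P_{r,a},P_{r,a})\vee\chi_\alpha(P_{r,a},\bar P_{r,a})\le1+\rho(e^{C_\alpha s_r}-1)\le1+C_\alpha s_re^{C_\alpha\sqrt J-J}=1+o(s_r).
\]
Let $\tilde R$ be the Bayes error in the experiment where light layers never flip. Apply \eqref{eq:holder} to the Bayes rule of each experiment. This gives $R_\star\le\tilde R^{1-\alpha}e^{o(\Lambda)}$ and $\tilde R\le R_\star^{1-\alpha}e^{o(\Lambda)}$. Since $\alpha$ is arbitrary and $-\log R_\star\asymp\Lambda$, we get $\log\tilde R\sim\log R_\star$.

\paragraph{Step 2: flips in light layers do not affect the minimum of $\Phi$.}
The function $t\mapsto D_r(t;a,b)$ is concave and vanishes at $0$ and $1$. Its slopes there are, up to sign, Kullback--Leibler divergences of size at most $Cs_r$. In a light layer it is therefore at most $C\sqrt J\,(t\wedge(1-t))$. Any $(u_r,v_r)\ne(a,b)$ contributes at least $\frac J2(t\wedge(1-t))$ to \eqref{eq:Phi}. So replacing it by $(a,b)$ does not increase $\Phi$, and the minimum is attained by histories that flip only in $H$.

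\paragraph{Step 3: a single pair of histories.}
The modified experiment has $K^{|H|+1}=e^{o(\Lambda)}$ components, one for each history that flips only in $H$. Up to the factor $\pi_a\prod_{r\in H}T_r(a,a)=e^{-o(\Lambda)}$, the component of $(a,u)$ is
\[
f=e^{-\sum_rJ_r(a,u_r)}\bigotimes_rP_{r,u_r}.
\]
Let $g$ correspond to $(b,v)$ in the same way. Let $t\in[0,1]$ minimize $Z_t=\sum f^{1-t}g^t$. Since $m_{rk}\sim n\pi_k$ uniformly and all terms of \eqref{eq:Phi} are nonnegative, $-\log Z_t=(1+o(1))\Phi(a,u;b,v)$. Clearly $\sum f\wedge g\le Z_t$.

For the converse, put $Q=f^{1-t}g^t/Z_t$ and $U=\log(g/f)$. By Jensen's inequality,
\[
\sum f\wedge g=Z_t\,\E_Qe^{-tU_+-(1-t)U_-}\ge Z_t\exp\{-t\E_QU_+-(1-t)\E_QU_-\}.
\]
Optimality of $t$ gives $\E_QU\le0$ if $t>0$ and $\E_QU\ge0$ if $t<1$. So the last exponent is at least $-\sqrt{\Var_QU}$.

Under $Q$, the counts are independent binomials with success probabilities in $[q_r,p_r]$. Their coefficients in $U$ are $O(\Delta_r/p_r)$. Hence $\Var_QU$ is at most $C$ times the sum of $s_r$ over layers with $B_r(u_r,\cdot)\ne B_r(v_r,\cdot)$. Layers with $s_r\le J$ contribute at most $\Lambda$ to this sum. Each remaining layer separates $u_r$ and $v_r$ by Assumption \ref{as:sep}, so it has $s_r\le CD_r(1/2;u_r,v_r)$. Thus $\Var_QU\le C(\Lambda+\Phi)$, and uniformly over pairs,
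\[
-\log\sum f\wedge g=(1+o(1))\Phi+o(\Lambda).
\]
Now \eqref{eq:pairs} and Steps 1 and 2 give $-\log R_\star\sim\cE_\star$.

\paragraph{Individualized estimation.}
By passing to subsequences, we may assume that $\Lambda=O(\Lambda_\ell)$ or that $\Lambda/\Lambda_\ell\to\infty$. In the first case, add $\ell$ to $H$ and repeat the three steps with pairs satisfying $u_\ell\ne v_\ell$. The additive errors $o(\Lambda)$ are $o(\Lambda_\ell)$, as required.

In the second case, $R_\star=o(R_\ell)$ by Lemma \ref{lem:order}. Since $R_\ell^\circ\le R_\ell\le R^\circ_\ell+R_\star$, we have $R_\ell\sim R_\ell^\circ$. With $a$ known only layer $\ell$ matters, and there are $K$ components for each $a$. The calculation of Step 3, now with $\Var_QU\le Cs_\ell$, shows that $-\log R^\circ_\ell$ is asymptotic to the minimum of $\Phi$ over pairs with $a=b$ and $u_\ell\ne v_\ell$. Pairs with $a\ne b$ have $\Phi\ge\cE_\star\asymp\Lambda\gg\Lambda_\ell$, so they do not affect $\cE_\ell$. \qed

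\section{Proofs of Lower Bounds}

We first record a bound on the number of flips. For fixed $\theta\ge0$ and any $\alpha\ge2e^{\theta+1}(\rho+\eps)$,
\begin{equation}\label{eq:flips}
\sum_r\E\big[e^{\theta N_r}\ind\{N_r>\alpha n/2\}\big]\le\sum_re^{-\alpha n/2}\,\E e^{(\theta+1)N_r}\le Le^{-\alpha n/2+n\rho e^{\theta+1}}\le e^{-n^{2/3}}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:lower}}\label{prf:lower}

\paragraph{The prior.}
Let $w=(\delta n)\wedge n^{1/4}\to\infty$. Draw the entries of $z^\star$ independently from $\pi$, conditioned on the window $\max_a|n_a(z^\star)-\pi_an|\le w$. Within the window, moving one node between classes changes the multinomial probability of the size vector by a factor $1+O(w/n)$. Since $w^2/n\to0$, the size vector is asymptotically uniform on the window. A fraction $O(1/w)$ of the size vectors have some $|n_a-\pi_an|>w-1$.

Let $I_i$ be the event that all $K$ completions of $z^\star_{-i}$ lie in the window. Then $\P(I_i)\to1$. Given $z^\star_{-i}$, on $I_i$, the label $z_i^\star$ has law $\pi$.

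\paragraph{Removing the permutation.}
Let $z$ be the target, either $z^\star$ or $z^{(\ell)}$, and let $\hat z$ be any estimator. Draw an independent uniform subset $U\subset[n]$ of size $k=\lceil\sqrt n\rceil$. Let $\sigma_U$ minimize the number of disagreements between $\sigma\hat z$ and $z$ on $U$. Put $c_0=\min_a\pi_a/2$, and let $\mathcal G$ be the event that every label occurs at least $c_0k$ times in $(z_j)_{j\in U}$. Then $\P(\mathcal G)\to1$. We claim that, for all fixed $\hat z$ and $z$,
\begin{equation}\label{eq:align}
\E_U\big[\ind_{\mathcal G}\,\dH(\sigma_U\hat z,z)/n\big]\le(1+Ck^{-1/2})\,\cL(\hat z,z).
\end{equation}

Write $\cL=\cL(\hat z,z)$, and let $\sigma_*$ attain it. For each of the $K!$ permutations, the disagreement rate on $U$ is unbiased for the rate on $[n]$ and has variance at most $1/k$. So the left side of \eqref{eq:align} is at most $\cL+Ck^{-1/2}$. This proves the claim if $\cL\ge c_0/4$.

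Suppose $\cL<c_0/4$. If $\sigma_U\neq\sigma_*$, there is a class of $z$ in which every node is mislabelled by $\sigma_U\hat z$ or by $\sigma_*\hat z$. On $\mathcal G$, optimality of $\sigma_U$ then forces $\sigma_*\hat z$ to make at least $c_0k/2$ errors on $U$. That number of errors has mean $k\cL$ and variance at most $k\cL$. By Chebyshev's inequality, $\P_U(\mathcal G,\sigma_U\ne\sigma_*)\le16\cL/(c_0^2k)$, which proves \eqref{eq:align}.

\paragraph{Reduction to one node.}
Fix $i$ and let $y=(z^{(r)}_{-i})_{r\in[L]}$. Take $\alpha=C(\rho+\eps)$ and $\beta=C\eps$ with $C$ large. Let $\mathcal Y_i$ be the event that some array $y'$ with the reference sizes has $d_r\le\alpha n$ for all $r$ and, if the target is $z^{(\ell)}$, also $d_\ell\le\beta n$. By \eqref{eq:flips}, and by Hoeffding's inequality for the class sizes of layer $\ell$, $\P(\mathcal Y_i)\to1$.

On $\mathcal Y_i$ the array $y$ is regular. The rules $\phi^y_\star$ and $\phi^y_\ell$ can be used in the experiment at $y'$, where the Bayes errors are $R_\star$ and $R_\ell$. Proposition \ref{prop:stab} and $\rho J\to0$ therefore give
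\begin{equation}\label{eq:compare}
R_\star\le(1+o(1))R_\star(y)e^{C(\rho+\eps)\Lambda},\qquad R_\ell\le(1+o(1))R_\ell(y)e^{C\eps\Lambda_\ell}.
\end{equation}

Condition on $U$, on the estimator's own randomness, on all labels of the nodes other than $i$, and on all edges not incident to $i$. The event $\{i\notin U\}\cap\mathcal G\cap I_i\cap\mathcal Y_i$ is determined by this information and has probability $1-o(1)$. On it, node $i$ follows the experiment at $y$, and $\sigma_U(\hat z_i)$ is a function of the edges of node $i$. So $\sigma_U(\hat z_i)\neq z_i$ with conditional probability at least $R_\star(y)$ or $R_\ell(y)$, according to the target. Average over $i$ and apply \eqref{eq:align} and \eqref{eq:compare}. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}\label{prf:sharp}

Here $\Lambda=9\mu/2$. Let $R(\theta)$ be the one-node error of the model without flips whose edge probabilities are $(4-3\theta)q$ and $(1+3\theta)q$.

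If two laws on $\{0,1\}^N$ have the same one-dimensional marginals, their total variation distance is at most a constant times the sum of their expected numbers of pairs of ones. To see this, write the probability of each unit vector as a marginal minus the contribution of outcomes with at least two ones. Apply this fact to each layer. The one-node experiment with flips has the edge marginals of $\theta=\rho$, and the network with flips has those of $\theta=2\rho(1-\rho)$. Summed over layers, both distances are $O(Ln^4q^2)=O(n^{-7})$. Theorem \ref{thm:main}(ii), applied to the model without flips, now gives
\[
R_\star=R(\rho)+O(n^{-7}),\qquad \cM_\star=(1+o(1))R(2\rho(1-\rho))+O(n^{-7}).
\]

Without flips, the Bayes rule compares the total numbers of edges to the two classes. Up to total variation $O(n^{-7})$, these are independent Poisson variables $U_1,U_2$ with means $\mu_1=(4-3\theta)\mu(1-1/n)$ and $\mu_2=(1+3\theta)\mu(1-1/n)$. If $V_1,V_2$ are i.i.d.\ Poisson with mean $\sqrt{\mu_1\mu_2}$, then
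\[
\P(U_2-U_1=j)=e^{-(\sqrt{\mu_1}-\sqrt{\mu_2})^2}(\mu_2/\mu_1)^{j/2}\,\P(V_2-V_1=j).
\]
Also $\P(V_2-V_1=j)\le\P(V_2=V_1)\asymp\mu^{-1/2}$. Summing over $j\ge0$ shows that, for $\theta=o(1)$,
\[
R(\theta)\asymp\mu^{-1/2}e^{-\mu g(\theta)},\qquad g(\theta)=(\sqrt{4-3\theta}-\sqrt{1+3\theta})^2 .
\]
This exceeds $n^{-2}$, so all the $O(n^{-7})$ terms are negligible. Since $g'(0)=-9/2$, we conclude that $\cM_\star/R_\star\asymp\exp\{(9/2+o(1))\rho\mu\}$. \qed

\section{Proofs of Upper Bounds}

\subsection{Proof of Theorem \ref{thm:init}}\label{prf:init}

All three parts rest on one concentration bound. Put $E^\iota=W^\iota-\Theta^\iota[z^\star]$ and $E^\iota(S,S')=\sum_{i\in S,j\in S'}E^\iota_{ij}$.

\begin{lemma}[Sums over rectangles]\label{lem:rect}
Let $z^\star\in[K]^n$, $S,S'\subseteq V$, $|S|\le h\le n$ and $(8\sqrt\rho)\vee(4/n)\le\theta\le1$. Then
\[
\P\big(|E^\iota(S,S')|>\theta nh\big)\le4e^{-c\theta^2\Lambda h}.
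\]
\end{lemma}
\begin{proof}
Let $F_i=\Lambda^{-1}\sum_r\lambda_r\ind\{z_i^{(r)}\ne z_i^\star\}$. Given the layer-wise labels, the mean of $E^\iota(S,S')$ is at most
\[
h+n\sum_{i\in S}F_i+h\sum_{j\in V}F_j
\]
in absolute value, where the first term accounts for the diagonal. The $F_i$ are independent. Because $\lambda_r\le J$,
\[
\E e^{\Lambda F_i/2}\le\prod_r\big(1+\rho(e^{\lambda_r/2}-1)\big)\le e^{\sqrt\rho\,\Lambda/2}.
\]
So each of the events $\sum_{i\in S}F_i>\theta h/4$ and $\sum_jF_j>\theta n/4$ has probability at most $e^{-\theta\Lambda h/16}$. Outside these events, the conditional mean is at most $3\theta nh/4$ in absolute value.

Given the labels, the centred sum has one independent term for each layer and each of at most $nh$ unordered pairs. A term from layer $r$ is bounded by $2\lambda_r/(\Lambda\Delta_r)\le2n/\Lambda$. The total variance is at most
\[
4nh\sum_r\frac{\lambda_r^2p_r}{\Lambda^2\Delta_r^2}=\frac{4n^2h}{\Lambda^2}\sum_r\frac{\lambda_r^2}{s_r}\le\frac{4n^2h}\Lambda .
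\]
By Bernstein's inequality, the centred sum exceeds $\theta nh/4$ in absolute value with probability at most $2e^{-c\theta^2\Lambda h}$.
\end{proof}

We also need the rows of $\Theta$ to be separated. Let $\Theta(a,b)=(\Theta^\iota(a,b))_\iota$. For $\iota,\iota'\in[K]^2$,
\[
\frac1\Lambda\sum_r\lambda_r\big(G_r(\iota)-G_r(\iota')\big)^2
=\Theta^\iota(\iota)-\Theta^\iota(\iota')-\Theta^{\iota'}(\iota)+\Theta^{\iota'}(\iota')\le2\|\Theta(\iota)-\Theta(\iota')\|_\infty .
\]
Assumptions \ref{as:sep} and \ref{as:id} therefore give
\begin{align}
\max_k\|\Theta(a,k)-\Theta(b,k)\|_\infty&\ge c&&\text{if }a\ne b,\label{eq:rows}\\
\max_{a,b}\|\Theta(\sigma a,\sigma b)-\Theta(a,b)\|_\infty&\ge c&&\text{if $\sigma$ preserves $\pi$ and is not a symmetry}.\label{eq:perm}
\end{align}

\paragraph{Part (a).}
Apply Lemma \ref{lem:rect} with $\theta=\gamma$ and $h=n$. Since $\gamma^2\Lambda\to\infty$, a union bound over the at most $4^n$ rectangles shows that $|E^\iota(S,S')|\le\gamma n^2$ for all $\iota,S,S'$, with the stated probability. Work on this event.

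Grothendieck's inequality (see \cite{gv}) says that, for any real matrix $E$ and any vectors of norm at most one,
\[
\Big|\sum_{i,j}E_{ij}\langle\mathsf u_i,\mathsf v_j\rangle\Big|\le2\max_{\mathsf s,\mathsf t\in\{\pm1\}^V}|\mathsf s^\top E\mathsf t| .
\]
Each $\mathsf s^\top E^\iota\mathsf t$ is a signed sum of four rectangle sums. Hence $|\langle E^\iota,Z\rangle|\le8\sqrt K\gamma n^2$ for all $Z\in\mathcal C$. We have $\Theta^\iota[z^\star]\in\mathcal C$, as one sees by taking the $\mathsf u_i$ to be coordinate vectors. The near-optimality of $\hat Z^\iota$ then gives
\begin{equation}\label{eq:frob}
\|\hat Z^\iota-\Theta^\iota[z^\star]\|_F^2\le2\langle E^\iota,\hat Z^\iota-\Theta^\iota[z^\star]\rangle+1\le C\gamma n^2 .
\end{equation}

By \eqref{eq:rows}, the concatenated rows of the matrices $\Theta^\iota[z^\star]$ take $K$ values whose minimum distance $D$ is at least $c\sqrt n$. By \eqref{eq:frob}, all but $C\gamma n$ nodes have their estimated row at distance less than $D/4$ from the true one. Taking one such node from each community as the centres labels all such nodes correctly. So some candidate has $\Psi\le C\gamma$, and therefore so does the output $x$.

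Let $\nu_{ab}=n^{-1}\#\{j\in V:z_j^\star=a,\ x_j=b\}$. From $\Psi(x)\le C\gamma$ and \eqref{eq:frob},
\begin{equation}\label{eq:nu}
\sum_{a,b,a',b'}\nu_{ab}\nu_{a'b'}\|\Theta(a,a')-\Theta(b,b')\|_\infty^2\le C\gamma .
\end{equation}
Let $\sigma a$ maximize $\nu_{ab}$ over $b$, so that $\nu_{a,\sigma a}\ge c$. By \eqref{eq:nu}, $\Theta(\sigma a,\sigma a')=\Theta(a,a')+o(1)$ for all $a,a'$. By \eqref{eq:rows}, $\sigma$ is a permutation.

If $b\ne\sigma a$, then \eqref{eq:rows} provides $a'$ with $\|\Theta(a,a')-\Theta(b,\sigma a')\|_\infty\ge c$. So $\nu_{ab}\le C\gamma$ by \eqref{eq:nu}, and $\dH(x,\sigma z^\star)\le C_1\gamma n$. The second term of $\Psi$ gives $\pi_{\sigma a}=\pi_a+o(1)$. Since $\pi$ is fixed, $\sigma$ preserves it. By \eqref{eq:perm}, $\sigma$ is a symmetry.

\paragraph{Part (b).}
By \eqref{eq:rows}, the $K$ vectors $(\pi_k\Theta^\iota(a,k))_{\iota,k}$ are at sup distance at least $4\theta$ from each other, for a constant $\theta>0$. Let $x$ and $\sigma$ be as in the statement, and put $S_k=\{j:x_j=k\}$. Since $\Theta^\iota[\sigma z^\star]=\Theta^\iota[z^\star]$,
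\[
\frac1n\sum_{j\in S_k}\Theta^\iota(z_i^\star,z_j^\star)=\pi_k\Theta^\iota(\sigma z_i^\star,k)+O(\gamma).
\]
So if $\Vote(x)_i\ne\sigma z_i^\star$, then $|E^\iota(\{i\},S_k)|>\theta n$ for some $(\iota,k)$. If there are more than $2K^3h$ such nodes, then $h$ of them share $\iota$, $k$ and the sign. They form a set $S$ with $|E^\iota(S,S_k)|>\theta nh$.

The set $S_k$ differs from a true community in $O(\gamma n)$ nodes. The logarithm of the number of possible triples $(\iota,S,S_k)$ is therefore at most
\[
C+C\gamma n\log(e/\gamma)+h\log(en/h).
\]
This is $o(\Lambda h)$, because $\Lambda h\ge\sqrt\gamma\,n$ and $n/h\le\Lambda/\sqrt\gamma\le\Lambda^{7/6}$. Lemma \ref{lem:rect} and a union bound prove (b).

\paragraph{Part (c).}
Given $z^{(\ell)}$, layer $\ell$ is a one-layer model without flips. Its assignment is $z^{(\ell)}$, its value of $\Lambda$ is $s_\ell$, and its class proportions are $\pi+O(\gamma)$. It satisfies \eqref{eq:rows} because it is resolving. Also $\gamma\ge J^{-1/3}\ge s_\ell^{-1/3}$. The proof of (b) therefore applies unchanged. \qed

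\subsection{Proof of Theorem \ref{thm:upper}}\label{prf:upper}

Fix $z^\star\in\cP_n$ and a node $i$. In this proof $N_r$ counts flips among the nodes of $V=[n]\setminus\{i\}$. Let $\Omega_i$ be the event on which parts (a) and (b) of Theorem \ref{thm:init} hold for $V$, with an integer $h\ge\eps n$ chosen below. This event does not involve the labels or edges of node $i$.

On $\Omega_i$, the assignment $x$ of Stage II is within $C_1\gamma n$ of $\sigma_iz^\star$ for a unique symmetry $\sigma_i$. Because of the random symmetry in step 1, $\sigma_i$ is uniform on the group of symmetries, given the networks and the labels. Suppose that part (a) also holds for $x^0$, with symmetry $\sigma_0$. Then the permutation in step 4 is $\tau=\sigma_0\sigma_i^{-1}$. Consequently
\begin{equation}\label{eq:reduce}
\E\cL(\hat z^\star,z^\star)\le2e^{-c\gamma^2\Lambda n}+e^{-c\Lambda h}+\frac1n\sum_i\P(\Omega_i,\ \hat a_i\ne\sigma_iz_i^\star).
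\end{equation}
The same bound holds for $\hat z^{(\ell)}$, with the event $\hat u_{i\ell}\neq\sigma_iz_i^{(\ell)}$.

Condition on the labels and edges within $V$ and on the random symmetry. Since $\sigma_i$ leaves the parameters invariant, the edges of node $i$ follow the one-node experiment at $y'=(\sigma_iz^{(r)}_{-i})_r$, with $a=\sigma_iz_i^\star$ and $u_r=\sigma_iz_i^{(r)}$. The array $y$ of step 2 has the reference sizes. Resizing changes at most $C(h+\rho n)$ entries, so
\begin{equation}\label{eq:dr}
d_r\le C_2(h+\rho n)+N_r\qquad\text{for all }r .
\end{equation}
The numbers $f_a$ in Proposition \ref{prop:stab} are deterministic, because the class sizes of $y$ are. Symmetries preserve $\pi$, so for a uniformly random symmetry $\sigma$,
\begin{equation}\label{eq:avg}
\frac1n\sum_i\E_\sigma f_{\sigma z_i^\star}=(1+O(\delta))\sum_a\pi_af_a .
\end{equation}

\paragraph{Global estimation.}
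Take
\begin{equation}\label{eq:choice}
h=\lceil(\eps+\sqrt\gamma/\Lambda)n\rceil,\qquad \alpha=C_3(\rho+h/n),
\end{equation}
with $C_3\ge2C_2$ large. By \eqref{eq:dr}, $d_r>\alpha n$ implies $N_r>\alpha n/2$ and $d_r\le2N_r$. The product in Proposition \ref{prop:stab}(a) is therefore at most
\[
\Gamma=\prod_r\big(1+\kappa^{2N_r}\ind\{N_r>\alpha n/2\}\big).
\]
By independence and \eqref{eq:flips}, $\E\Gamma=1+o(1)$. By \eqref{eq:avg}, the last term of \eqref{eq:reduce} is at most $(1+o(1))R_\star e^{C\alpha\Lambda}$, and $\alpha\Lambda\le C(\rho+\eps)\Lambda+o(1)$. The first two terms are $o(R_\star)$ by Lemma \ref{lem:order}, because $\gamma^2n\to\infty$ and $h\to\infty$.

\paragraph{Individualized estimation: the exponent.}
Take $h=\lceil(\eps+\sqrt\gamma)n\rceil$. Outside an event of probability at most
\[
2^n\rho^{\gamma n}+L2^n\rho^{(\gamma+\eps)n}\le2^{n+1}e^{-\gamma nJ},
\]
we have $N_\ell\le\gamma n$ and $N_r\le(\gamma+\eps)n$ for all $r$. If $\ell$ is strong, we also exclude the failure of Theorem \ref{thm:init}(c), with the same $h$. That part applies to $x$, since $\dH(x,\sigma_iz^{(\ell)})\le(C_1+1)\gamma n$.

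On the remaining event, the array used in step 3 has $d_r\le Ch$ for all $r$. Proposition \ref{prop:stab}(b) with $\alpha=\beta=Ch/n=o(1)$, together with \eqref{eq:avg}, bounds the contribution of this event by $R_\ell e^{o(\Lambda_\ell)}$.

The quantities $\gamma^2\Lambda$, $\gamma^2J$ and $\gamma^2n$ all diverge. So every excluded event, including those in \eqref{eq:reduce}, has probability at most $e^{-M_n(n+\Lambda\wedge J)}$ for some $M_n\to\infty$. Since $s_\ell\le n$, this is $o(R_\ell)$ by Lemma \ref{lem:order}.

\paragraph{Individualized estimation: the constant.}
Suppose $\eps\Lambda_\ell\to0$. Then $\Lambda_\ell=o(n^{1/3})$, so events of probability $O(e^{-cn^{1/3}})$ contribute $o(R_\ell)$. Take $h$ and $\alpha$ as in \eqref{eq:choice}. The first two terms of \eqref{eq:reduce} are negligible. By \eqref{eq:flips} and \eqref{eq:dr}, we may assume that the array of step 2 has $d_r\le\alpha n$ for all $r$. Moreover
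\[
\alpha(\Lambda\wedge J)\le C(\rho J+\eps\Lambda_\ell+\sqrt\gamma)\to0 .
\]

If $\ell$ is not strong, take $\beta=\alpha$. Then $s_\ell\le C_0\lambda_\ell\le C_0(\Lambda\wedge J)$, so $\beta\Lambda_\ell\to0$.

If $\ell$ is strong, then $\Lambda_\ell\le2s_\ell$. As above, we may assume $N_\ell\le\gamma n$. Apply Theorem \ref{thm:init}(c) with $h_\ell=\lceil(\eps+\sqrt\gamma/s_\ell)n\rceil$; its failure probability is at most $e^{-cn^{2/3}}$. By Hoeffding's inequality, outside probability $2Ke^{-2n^{1/3}}$, the class sizes of $z^{(\ell)}_{-i}$ are within $C\eps n$ of $n\pi T_\ell$. The same holds for $\sigma_iz^{(\ell)}_{-i}$, because symmetries preserve $\pi T_\ell$. After resizing, $d_\ell\le\beta n$ with $\beta=Ch_\ell/n$, and again $\beta\Lambda_\ell\to0$.

In both cases, Proposition \ref{prop:stab}(b) and \eqref{eq:avg} give $\E\cL(\hat z^{(\ell)},z^{(\ell)})\le(1+o(1))R_\ell$. \qed

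\end{document}
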